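\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\TT{\mathbb T}\def\HH{\mathbb H}
\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\C{\mathcal C}\def\NN{\mathcal N}\def\LL{\mathcal L}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\k{\mathbf k}
\def\u{\mathbf u}\def\e{\mathrm e}\def\one{\mathbf 1}

\title{Zero training error and near-best uniform approximation\\ with $(1+\gamma)M$ additional neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
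\begin{document}
\maketitle

\begin{abstract}
We study how large a network with a periodic activation function must be in order to fit $M$ samples on the $q$-dimensional torus exactly and still approximate the target function uniformly. Mhaskar and Poggio achieved this with trigonometric polynomials having on the order of $\eta^{-q}$ terms, where $\eta$ is the minimal separation of the samples. We remove the separation from the count. For arbitrary nodes and any $\gamma>0$, every network can be made to interpolate by adding $(1+\gamma)M$ neurons. For fixed $\gamma$, the resulting uniform error is $O(\sqrt{q\log(2q)})$ times the sum of the original error and the noise level. This holds for every Lipschitz periodic activation function with nonzero first Fourier coefficient, and fewer than $M$ neurons do not suffice in general. We also construct a linear interpolation operator with Lebesgue constant at most $1+\delta$ and $O_{q,\delta}(M)$ frequencies. For linear operators with frequencies of this size, a cost exponential in $q$ is shown to be unavoidable.
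\end{abstract}

\section{Introduction}

A regression algorithm receives $M$ pairs $(\x_j,y_j)$, in which $y_j$ is a perturbed value of an unknown function $f$ at $\x_j$, and returns a model for $f$. Large neural networks often reproduce every $y_j$ and nevertheless predict $f$ well elsewhere. Mhaskar and Poggio \cite{mp} asked how many parameters guarantee that such a network exists. They worked on the torus $\TT^q$ and measured the generalization error in the uniform norm, which behaves well under composition and is therefore suited to deep networks.

Their answer is of order $\eta^{-q}$, where $\eta$ is the least distance between two nodes. This is comparable to $M$ for evenly spread nodes. It is about $M^2$ for random nodes, and a single close pair makes it arbitrarily large. The same quantity governs the later uniform estimate of Lin, Wang and Zhou \cite[Section~II]{lwz} for deep ReLU networks, and separation remains central in the survey \cite[Section~4.3]{survey}. Interpolation alone needs only $M$ neurons \cite[Theorem~5.1]{pinkus}, but then nothing is known between the nodes. With several ReLU layers one can place a narrow spike at each node, and mean square estimates for width proportional to $M$ are given in \cite[Section~III]{lwz}. A shallow periodic network has no such inexpensive spikes.

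We consider three questions.
\begin{enumerate}
\item Can the cost of a zero training error be bounded in terms of $M$ alone, and how close to $M$ can the bound be?
\item How does this cost depend on the dimension and on the activation function?
\item Can the hidden layer be chosen before the values $y_j$ are seen?
\end{enumerate}
Our main result, Theorem~\ref{main}, shows that $(1+\gamma)M$ additional neurons suffice for \textbf{every} set of nodes. The weights remain of size $O(1/\eta)$, as in \cite{mp}. The count depends on neither $q$ nor the activation function, and the constant in the error estimate grows only like $\sqrt{q\log(2q)}$. We know of no earlier uniform estimate for shallow periodic networks whose cost is linear in $M$ for arbitrary nodes, even when $q=1$. Theorem~\ref{linear} answers the third question affirmatively with $O_q(M)$ neurons, and Theorem~\ref{lower} gives lower bounds for both results. As in \cite{mp}, these are statements about approximation, and no claim is made about a particular training algorithm.

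Section~\ref{back} fixes the notation and reviews the closest earlier results. The theorems for shallow and deep networks are stated in Sections~\ref{shallow} and~\ref{deep}, and proved in Section~\ref{proofs}.

\section{Background}\label{back}

\subsection{Notation}

We use period one, so that $\TT^q=\RR^q/\ZZ^q$, and write $\e(t)=\exp(2\pi it)$. For a point $\x$ of a torus, $|\x|$ is its $\ell^\infty$ distance from the origin. The $\ell^p$ norm of a vector is $|\cdot|_p$, cardinality is $\#$, and Lebesgue measure on $\TT^q$ is $\mu^*$. For functions, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_p$ the $L^p$ norm. The \emph{spectrum} of $g$ is the set of $\k\in\ZZ^q$ with $\hat g(\k)=\int g(\x)\e(-\k\cdot\x)\,d\x\ne0$.

For finite $\Lambda\subset\ZZ^q$, let $\HH(\Lambda)$ be the space of real trigonometric polynomials with spectrum in $\Lambda$. Put $\HH_n^q=\HH(\{\k:|\k|_2<n\})$, and let $E_n(f)$ be the uniform distance from $f$ to $\HH_n^q$.

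Throughout, $f:\TT^q\to\RR$ is continuous, $\C=\{\x_1,\dots,\x_M\}\subset\TT^q$ consists of distinct points, $y_j\in\RR$, and
$$
\eta=\min_{i\ne j}|\x_i-\x_j|,\qquad \epsilon=\max_j|y_j-f(\x_j)|.
$$
If $M=1$ we set $\eta=1/2$. A family of points is \emph{$\eta$-separated} if any two of its members are at distance at least $\eta$.

\medskip\noindent\textbf{The constant convention.}
\emph{The letter $c$ stands for a positive constant that may change from one occurrence to the next. It is absolute unless its arguments are displayed. In particular, $c$ and $c(\phi)$ do not depend on $q$.}

\subsection{Neural networks and trigonometric polynomials}

An \emph{activation function} is a continuous $\phi:\TT\to\RR$ such that
\begin{equation}\label{act}
\hat\phi(1)\ne0,\qquad \sum_{l\in\ZZ}|\hat\phi(l)|\sqrt{\log(2+|l|)}<\infty .
\end{equation}
The second condition is not imposed in \cite{mp}. It holds for every Lipschitz function, by the Schwarz inequality. Thus $\cos2\pi t$, the triangle wave and the periodized smooth ReLU of \cite{mp} are all admissible. We denote by $\NN_K(\phi)$ the set of networks
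\begin{equation}\label{net}
G(\x)=\sum_i a_i\phi(\k_i\cdot\x-b_i),\qquad a_i,b_i\in\RR,\quad \k_i\in\ZZ^q,
\end{equation}
with at most $K$ terms, or \emph{neurons}. The $\k_i$ are the weights and the $b_i$ the thresholds. A \emph{cosine network} is one with $\phi(t)=\cos2\pi t$. Each element of $\HH(\Lambda)$ is a cosine network with at most $\#\Lambda$ neurons.

Following Mhaskar and Micchelli \cite{mm}, we pass from exponentials to $\phi$ through the identity $\int_0^1\phi(t-b)\e(b)\,db=\hat\phi(1)\e(t)$. It shows that
\begin{equation}\label{riemann}
\e_J(t):=\frac1{J\hat\phi(1)}\sum_{l=0}^{J-1}\e(l/J)\,\phi(t-l/J)\longrightarrow\e(t)\quad\text{uniformly as }J\to\infty .
\end{equation}

\subsection{Interpolatory approximation}

Convergent interpolation by polynomials of more than minimal degree was studied by Erd\H os \cite{erdos} and Szabados \cite{szabados}, and in an abstract setting in \cite{mnsw}. Erd\H os, Kro\'o and Szabados \cite{eks} showed that on an interval, degree $(1+\gamma)M$ suffices for every $\gamma>0$ precisely when the nodes satisfy a separation condition and a density condition. The result that we improve is \cite[Theorem~3.1]{mp}.

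\begin{theorem}[Mhaskar and Poggio]\label{old}
There is $B=B(q)$ such that, whenever $N\ge B/\eta$, some $T\in\HH_N^q$ satisfies $T(\x_j)=y_j$ for all $j$ and $\|f-T\|\le c(q)\{\epsilon+E_{N/2}(f)\}$.
\end{theorem}

Their polynomial is a near-best approximation to $f$, corrected by $M$ translates of a localized kernel. Written as a network, the correction has on the order of $N^q$ neurons. For a general activation function, \cite[Theorem~3.2]{mp} multiplies this number by the length of a sum such as \eqref{riemann}.

Separation cannot be removed from a bound on the \emph{degree}, because of Bernstein's inequality. The size of a network, however, is its number of \emph{terms}. Two known methods reduce this number. The sparse approximation theorem of DeVore and Temlyakov \cite{dt}, applied to the correction, leaves on the order of $M\log(2+\eta^{-q}/M)$ terms and does not preserve the values at the nodes. Spectral sparsification \cite{bss,nou} selects $O(M)$ frequencies, but controls the interpolant in $L^2$, and a factor $\sqrt M$ is lost on passing to the uniform norm.

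\section{Shallow networks}\label{shallow}

Our main theorem places no condition on the nodes.

\begin{theorem}\label{main}
For each activation function $\phi$ there is a constant $c(\phi)$ with the following property. Let $\gamma>0$ and
\begin{equation}\label{Adef}
A=A(\phi,q,\gamma)=3+c(\phi)\frac{\sqrt{1+\gamma}}{\gamma}\sqrt{q\log(2q)+\log(1+1/\gamma)} .
\end{equation}
{\rm(a)} For every $\z\in\RR^M$ there is $G\in\NN_{(1+\gamma)M}(\phi)$, with rational thresholds and weights $|\k_i|_\infty<4\sqrt q/\eta$, such that
$$
G(\x_j)=z_j\quad(1\le j\le M),\qquad \|G\|\le A|\z|_\infty,\qquad \sum_i|a_i|\le c(\phi)\sqrt M\,|\z|_\infty .
$$
{\rm(b)} To any $P\in\NN_m(\phi)$ one can add at most $(1+\gamma)M$ such neurons so that the resulting network $G^\#$ satisfies
\begin{align}
G^\#(\x_j)&=y_j,\quad j=1,\dots,M, &&\text{(Zero training error)}\label{zero}\\
\|f-G^\#\|&\le A\epsilon+(1+A)\|f-P\|. &&\text{(Good generalization error)}
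\end{align}
\end{theorem}

\begin{rem}{\rm
Take cosine networks, $\gamma=1$, and a best approximation $P\in\HH_n^q$. For \textbf{any} $n$, we obtain zero training error and uniform error at most $c\sqrt{q\log(2q)}\,\{\epsilon+E_n(f)\}$ with $\dim\HH_n^q+2M$ neurons. If $n\ge4q/\eta$ then $G^\#\in\HH_n^q$, so Theorem~\ref{old} follows with $B=4q$. Alternatively, the choice $\gamma=q\log(2q)$ makes $A$ bounded independently of the dimension.}
\end{rem}

\begin{example}{\rm
Fix $q$. For independent uniformly distributed nodes, $\eta$ is typically of order $M^{-2/q}$, and Theorem~\ref{old} requires on the order of $M^2$ terms. For nodes on a curve of bounded length it requires at least on the order of $M^q$. In both cases, if $f$ has $r$ continuous derivatives, Theorem~\ref{main} with $n=M^{1/q}$ gives an interpolating network with $O(M)$ neurons and uniform error $O(\epsilon+M^{-r/q})$.}
\end{example}

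The weights in Theorem~\ref{main} depend on the values to be fitted. They can also be chosen from the nodes alone. An \emph{interpolation operator} is a linear map $\LL:\RR^M\to\HH(\Lambda)$ with $(\LL\z)(\x_j)=z_j$ for all $\z$ and $j$. Its Lebesgue constant is $\|\LL\|=\max_{|\z|_\infty\le1}\|\LL\z\|$.

\begin{theorem}\label{linear}
Let $0<\delta\le1$. There are $\Lambda\subset\ZZ^q$ and an interpolation operator $\LL:\RR^M\to\HH(\Lambda)$ with
$$
\#\Lambda\le(cq/\delta)^{q+5}M,\qquad \max_{\k\in\Lambda}|\k|_\infty\le\frac{cq}{\delta\eta},\qquad \|\LL\|\le1+\delta .
$$
For any continuous $P$, the function $G^\#=P+\LL\big((y_j-P(\x_j))_j\big)$ satisfies \eqref{zero} and
$$
\|f-G^\#\|\le(1+\delta)\epsilon+(2+\delta)\|f-P\| .
$$
\end{theorem}

The next theorem shows how far these counts could be lowered.

\begin{theorem}\label{lower}
{\rm(a)} Let $\phi$ be Lipschitz. For almost every $\z\in\RR^M$, a network \eqref{net} with $G(\x_j)=z_j$ for all $j$ has at least $M/2$ neurons. It has at least $M$ neurons if its thresholds are rational, or if it is a cosine network and $\C\subset\{0,1/2\}^q$.

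\noindent{\rm(b)} If $N\ge1$ is an integer and $\Lambda\subset\{-N,\dots,N\}^q$, then every interpolation operator $\LL:\RR^M\to\HH(\Lambda)$ satisfies
$$
\|\LL\|\cdot\#\Lambda\ge M^{1+c/\log(2N+1)} .
$$
\end{theorem}

\begin{rem}{\rm
Part (a) shows that $1+\gamma$ in Theorem~\ref{main}(a) cannot be replaced by a number below $1$, for any set of nodes. To interpret part (b), let $\C$ be the grid with $M=p^q$ and $\eta=1/p$. Every linear scheme with frequencies $|\k|_\infty\le\eta^{-2}$ then has $\|\LL\|\cdot\#\Lambda\ge\exp(cq)M$. For large $p$ this range contains the weights used in both theorems above. Hence a factor exponential in $q$ is necessary in Theorem~\ref{linear}, whereas the corresponding product in Theorem~\ref{main} is $O(\sqrt{q\log(2q)}\,M)$.}
\end{rem}

\begin{rem}\label{generic}{\rm
If the size of the weights is of no concern, the dimension can usually be removed altogether. Suppose that no difference $\x_i-\x_j$, $i\ne j$, has all its coordinates rational. Each group $\{\k:\k\cdot(\x_i-\x_j)\in\ZZ\}$ then has rank less than $q$, so for some $\k\in\ZZ^q$ the points $\k\cdot\x_j\in\TT$ are distinct. Applying the univariate theorems to these points gives the constant $A(\phi,1,\gamma)$ in Theorem~\ref{main}, and $\#\Lambda\le c\delta^{-6}M$ in Theorem~\ref{linear}.}
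\end{rem}

A best approximation to $f$ cannot be found from the samples. A choice of $P$ that uses only the samples is provided by the regularization functional of \cite{mp},
$$
R_n(T)=\max_j|y_j-T(\x_j)|+\frac1n\|T\|_{W^*},\qquad \|T\|_{W^*}=\sum_{l=1}^q\|\partial_lT\| .
$$

\begin{cor}\label{reg}
Let $f$ be continuously differentiable, $n\ge1$, and let $P$ minimize $R_n$ on $\HH_n^q$. The cosine network $G^\#$ of Theorem~\ref{main}(b), with $\gamma=1$, has at most $\dim\HH_n^q+2M$ neurons and satisfies \eqref{zero}. Moreover,
$$
|f(\x)-G^\#(\x)|\le c(q)\Big(1+n\min_j|\x-\x_j|\Big)\Big\{\epsilon+\frac1n\|f\|_{W^*}\Big\},\qquad\x\in\TT^q .
$$
\end{cor}

This is the pointwise estimate of \cite[Theorem~3.3]{mp}, now with zero training error and without the hypothesis $n\ge B/\eta$.

\section{Deep networks}\label{deep}

We use the graph model of \cite[Section~4]{mp}. Let $\mathcal G$ be a finite directed acyclic graph with a single sink $v^*$. A vertex $v$ has $d(v)$ inputs. At a source these are coordinates of $\x\in\TT^q$, and elsewhere they are the outputs of the vertices $u$ with an edge $u\to v$. The vertex applies a continuous function $f_v:\TT^{d(v)}\to\RR$ to its inputs, read modulo one. The output of the sink is the target $f(\x)$. A deep network on $\mathcal G$ is obtained by replacing each $f_v$ with a shallow network.

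Let $(\x)_v\in\TT^{d(v)}$ be the input that reaches $v$ in the evaluation of $f(\x)$, and let $M_v\le M$ be the number of distinct points among the $(\x_j)_v$. We assume that $y_i=y_j$ whenever $(\x_i)_{v^*}=(\x_j)_{v^*}$. This is automatic in the absence of noise.

\begin{theorem}\label{deepthm}
Suppose that $f_v$ has Lipschitz constant at most $L$ whenever $v$ is not a source. Let $\gamma>0$, $A_v=A(\phi,d(v),\gamma)$, and let $P_v\in\NN_{m_v}(\phi)$ be networks on $\TT^{d(v)}$. There is a deep network $G^\#$ on $\mathcal G$, with at most $m_v+(1+\gamma)M_v$ neurons at each vertex $v$, that satisfies \eqref{zero} and
$$
\|f-G^\#\|\le A_{v^*}\epsilon+c(\mathcal G,L)\sum_vA_v\|f_v-P_v\| .
$$
\end{theorem}

In \cite[Theorem~4.1]{mp}, the size of the network at $v$ depends on the separation of the hidden points $(\x_j)_v$, which cannot be observed. Here $(1+\gamma)M$ additional neurons per vertex always suffice.

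\section{Proofs}\label{proofs}

A sum of narrow bumps at the nodes has too many significant frequencies. We therefore repeat each bump along an arithmetic progression with a random step $\alpha$, tapering it before it can meet another progression. The sum stays bounded, while its spectrum concentrates where $\k\cdot\alpha$ is nearly an integer. Polynomials with such a spectrum are controlled by their values at $O_q(M)$ points. This allows a partial colouring argument to delete neurons with no loss depending on $\eta$ or $M$.

\subsection{Preliminary results on trigonometric polynomials}

We use the Fej\'er kernel, normalized so that $F_N(0)=1$:
$$
F_N(\x)=\prod_{l=1}^q\Big(\frac{\sin\pi Nx_l}{N\sin\pi x_l}\Big)^2,\qquad
\hat F_N(\k)=N^{-q}\prod_{l=1}^q(1-|k_l|/N)_+ .
$$
Its $l$-th factor is at most $\min\{1,(2N|x_l|)^{-2}\}$.

\begin{lemma}
If $Y\subset\TT^q$ is $\eta$-separated and $N\ge4\sqrt q/\eta$, then for all $\x\in\TT^q$ and all complex numbers $\beta_\y$,
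\begin{equation}\label{fejer}
\sum_{\y\in Y}F_N(\x-\y)\le\frac54,\qquad
\sum_\k\hat F_N(\k)\Big|\sum_{\y\in Y}\beta_\y\e(-\k\cdot\y)\Big|^2\le\frac54\sum_{\y\in Y}|\beta_\y|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Represent the points $\x-\y$ in $[-1/2,1/2)^q$. Each cube $\eta(\mathbf l+[-1/2,1/2)^q)$, $\mathbf l\in\ZZ^q$, contains at most one of them. The first sum is therefore at most
$$
\Big(1+2\sum_{l\ge1}\frac1{(N\eta)^2(2l-1)^2}\Big)^q\le\exp(\pi^2/64)<5/4 .
$$
The second sum equals $\sum_{\y,\y'}\beta_\y\overline{\beta_{\y'}}F_N(\y-\y')$. Its bound follows from the first one and $2|\beta_\y\beta_{\y'}|\le|\beta_\y|^2+|\beta_{\y'}|^2$.
\end{proof}

From now on, put
$$
\kappa=M(2\eta)^q,\qquad h=\lceil1/(4\kappa)\rceil,\qquad\theta_s=2^s/h\quad(s=0,1,\dots).
$$
If $h\ge2$ then $\kappa<1/(2h)$. In all cases $M\eta^q\le1$, by comparing volumes. Hence
\begin{equation}\label{hbd}
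M\eta^q\le1/h\le4M(2\eta)^q .
\end{equation}
The following construction is a version of Kakutani's towers \cite{kakutani} for a random translation.

\begin{lemma}\label{tower}
There is $\Omega\subset\TT^q$ with $\mu^*(\Omega)\ge1/2$ such that for each $\alpha\in\Omega$ there are integers $1\le m_j\le h$ with the following properties. The points $\x_j+n\alpha$, $1\le j\le M$, $|n|<m_j$, are $\eta$-separated, and
\begin{equation}\label{heights}
\sum_{j=1}^Mm_j^{-1/2}\le6Mh^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\alpha$, let $m_j$ be the largest $m\in\{1,\dots,h\}$ such that $|\x_j+n\alpha-\x_i|\ge\eta$ for all $i$ and all $1\le|n|\le2(m-1)$. Consider $\x_j+n\alpha$ and $\x_i+n'\alpha$, where $|n|<m_j$, $|n'|<m_i\le m_j$ and $(j,n)\ne(i,n')$. If $n=n'$, their distance is $|\x_j-\x_i|\ge\eta$. Otherwise $1\le|n-n'|\le2(m_j-1)$, and the distance is at least $\eta$ by the choice of $m_j$.

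Now let $\alpha$ be uniformly distributed. Then so is $n\alpha$ for $n\ne0$. For integers $1\le m<h$, the union bound gives $\PP(m_j\le m)\le4m\kappa\le2m/h$. Consequently $\PP(m_j\le t)\le2t/h$ for all real $t>0$, and
$$
\EE m_j^{-1/2}\le\int_0^\infty\min\{1,2/(hu^2)\}\,du\le3h^{-1/2}.
$$
Markov's inequality completes the proof.
\end{proof}

For $\alpha\in\Omega$ we write $w_j(n)=(1-|n|/m_j)_+$, $n\in\ZZ$.

\begin{prop}\label{start}
Let $N=\lceil4\sqrt q/\eta\rceil$ and $\Gamma=\{\k\in\ZZ^q:|\k|_\infty<N\}$. There are a linear map $T:\RR^M\to\HH(\Gamma)$, a partition of $\Gamma$ into sets $\Gamma_0,\Gamma_1,\dots$ (possibly empty), and finite sets $X_s\subset\TT^q$, such that the following hold for $|\z|_\infty\le1$ and $s\ge0$.

\noindent{\rm(a)} $\|T\z\|\le5/4$, and $|T\z(\x_j)-z_j|\le1/4$ for all $j$.

\noindent{\rm(b)} $\sum_{\k\in\Gamma_s}|\widehat{T\z}(\k)|\le c\,2^{-s/8}\sqrt M$.

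\noindent{\rm(c)} $\#X_s\le2^s(2q)^{cq}M$, and $\|g\|\le2\max_{X_s}|g|$ for every complex polynomial $g$ with spectrum in $\Gamma_s$.
\end{prop}

\begin{proof}
For $\alpha\in\TT^q$, define
$$
\Gamma_0=\{\k\in\Gamma:|\k\cdot\alpha|\le\theta_0\},\qquad
\Gamma_s=\{\k\in\Gamma:\theta_{s-1}<|\k\cdot\alpha|\le\theta_s\}\quad(s\ge1),
$$
where $\k\cdot\alpha$ is regarded as a point of $\TT$. Put $p_s=\sum_{\k\in\Gamma_s}\hat F_N(\k)$. For uniform $\alpha$ and $\k\ne0$, the point $\k\cdot\alpha$ is uniform. Also $\sum_\k\hat F_N(\k)=1$, and $\hat F_N(0)\le\eta^q\le1/h$ by \eqref{hbd}. Thus $\EE p_s\le3\theta_s$ and $\EE\sum_s2^{-5s/4}p_s\le c/h$. Since $\mu^*(\Omega)\ge1/2$, we can fix $\alpha\in\Omega$ with
\begin{equation}\label{ps}
p_s\le c\,2^{5s/4}/h,\qquad s\ge0 .
\end{equation}
Define
$$
T\z(\x)=\sum_{j=1}^Mz_j\sum_nw_j(n)F_N(\x-\x_j-n\alpha).
$$
Part (a) follows from Lemma~\ref{tower}, the first estimate in \eqref{fejer}, and $w_j(0)F_N(0)=1$.

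For part (b), write $\widehat{T\z}(\k)=\hat F_N(\k)\sum_jz_ju_j(\k)$, where $u_j(\k)=\sum_nw_j(n)\e(-\k\cdot(\x_j+n\alpha))$. Fix $s$ and put $\theta=\theta_s$. Split $\sum_jz_ju_j=U'+U''$, where $U'$ contains the terms with $m_j\le1/\theta$. By \eqref{fejer},
$$
\sum_\k\hat F_N(\k)|U'(\k)|^2\le c\sum_{m_j\le1/\theta}m_j\le c\,\theta^{-3/2}\sum_jm_j^{-1/2}.
$$
If $s=0$ then $U''=0$. If $s\ge1$, then $|1-\e(-\k\cdot\alpha)|\ge2\theta$ on $\Gamma_s$, and
$$
(1-\e(-\k\cdot\alpha))u_j(\k)=\frac1{m_j}\sum_{n=1-m_j}^0\e(-\k\cdot(\x_j+n\alpha))-\frac{\e(-\k\cdot\alpha)}{m_j}\sum_{n=0}^{m_j-1}\e(-\k\cdot(\x_j+n\alpha)).
$$
Multiply by $z_j$, sum over the $j$ with $m_j>1/\theta$, and apply \eqref{fejer} to the two resulting sums separately. This gives
$$
\sum_{\k\in\Gamma_s}\hat F_N(\k)|U''(\k)|^2\le c\,\theta^{-2}\sum_{m_j>1/\theta}m_j^{-1}\le c\,\theta^{-3/2}\sum_jm_j^{-1/2}.
$$
By \eqref{heights}, both bounds are at most $c\,2^{-3s/2}hM$. The Schwarz inequality and \eqref{ps} now yield
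$$
\sum_{\k\in\Gamma_s}|\widehat{T\z}(\k)|\le c\,(p_s2^{-3s/2}hM)^{1/2}\le c\,2^{-s/8}\sqrt M .
$$

For part (c), let $\rho=1/(100qN)<\eta$ and $r=\lceil1/(100\theta)\rceil$. By \eqref{heights}, some $m_j$ is at least $h/36$, hence at least $r$. The points $n\alpha$, $0\le n<r$, are therefore $\eta$-separated, and the set $U=\{n\alpha+\u:0\le n<r,\ |\u|<\rho/2\}$ has measure $r\rho^q$. Let $X_s$ be a maximal set for which the translates $\x'+U$, $\x'\in X_s$, are disjoint. From \eqref{hbd} and $N\eta\le5\sqrt q$,
$$
\#X_s\le100\,\theta(100qN)^q\le400\cdot2^sM(200qN\eta)^q\le2^s(2q)^{cq}M .
$$
By maximality, each $\x\in\TT^q$ has the form $\x'+n\alpha+\u$ with $\x'\in X_s$, $|n|<1/(100\theta)$ and $|\u|<\rho$. Let $g$ have spectrum in $\Gamma_s$. Bernstein's inequality gives
$$
|g(\x)-g(\x'+n\alpha)|\le2\pi qN\rho\|g\|=(2\pi/100)\|g\| .
$$
Suppose $n\ne0$, so that $\theta<1/100$. Choose $\tau_\k\in[-\theta,\theta]$ congruent to $\k\cdot\alpha$, and put $v(t)=\sum_\k\hat g(\k)\e(\k\cdot\x'+t\tau_\k)$ for $t\in\RR$. Then $v(l)=g(\x'+l\alpha)$ for integers $l$. Bernstein's inequality for functions of exponential type gives $\sup|v'|\le2\pi\theta\sup|v|$. Hence $\sup|v|\le\|g\|+\pi\theta\sup|v|$, so $\sup|v|\le2\|g\|$ and $|v(n)-v(0)|\le(4\pi/100)\|g\|$. For every $n$ we conclude that $|g(\x)|\le|g(\x')|+\|g\|/2$, which proves (c).
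\end{proof}

\subsection{Two lemmas on sparsification}

The first lemma is a variant of the partial colouring lemma of Lovett and Meka \cite{lm}, which descends from Spencer's theorem \cite{spencer}. We need it for subspaces of small relative dimension, so we repeat their random walk argument.

\begin{lemma}\label{colour}
Let $H\subset\RR^n$ be a subspace of dimension at least $d>0$. Let $(v_\iota)$ be a countable family in $\RR^n$, and let $t_\iota>0$ satisfy $\sum_\iota\exp(-t_\iota)\le d/8$. Then there is $\xi\in H\cap[-1,1]^n$, with at least $d/4$ coordinates equal to $-1$, such that
\begin{equation}\label{slab}
|v_\iota\cdot\xi|\le\sqrt{8nt_\iota/d}\;|v_\iota|_2\qquad\text{for all }\iota .
\end{equation}
\end{lemma}

\begin{proof}
We may discard zero vectors and, by compactness, assume that the family is finite. Start a standard Brownian motion in $H$ at the origin. Whenever a constraint $|\xi_i|\le1$ or \eqref{slab} becomes tight, continue with a standard Brownian motion along the subspace of $H$ orthogonal to the normals of all tight constraints. Call this subspace $H(u)$ at time $u$. It decreases and changes at most $n$ times. The process $\xi(u)$ is a continuous martingale that satisfies all the constraints. For $\tau=4n/d$,
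$$
n\ge\EE|\xi(\tau)|_2^2=\EE\int_0^\tau\dim H(u)\,du\ge\tau\,\EE\dim H(\tau),
$$
so $\EE\dim H(\tau)\le d/4$.

The martingale $v_\iota\cdot\xi(u)$ has quadratic variation at most $u|v_\iota|_2^2$, and the right side of \eqref{slab} is $\sqrt{2\tau t_\iota}\,|v_\iota|_2$. This constraint is thus tight at time $\tau$ with probability at most $2\exp(-t_\iota)$. The expected number of tight constraints \eqref{slab} is therefore at most $d/4$. The total number of tight constraints is at least $d-\dim H(\tau)$, so the expected number of coordinates with $|\xi_i(\tau)|=1$ is at least $d/2$. Take an outcome with at least this many, and change the sign of $\xi(\tau)$ if necessary.
\end{proof}

The second lemma is needed only for Theorem~\ref{linear}. It uses random filtering, followed by repetition on the exceptional set, an idea familiar from sparse Fourier algorithms \cite{hikp}.

\begin{lemma}\label{thin}
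Let $a>0$, $0<\delta\le1$, let $E\subset\TT^q$ be a Borel set with $\mu^*(E)\le a$, and let $\Theta\subset\ZZ^q\setminus\{0\}$ be finite. There are $\Sigma\subset\Theta$ and a linear operator $S$, acting on the bounded real Borel functions $g$ that vanish off $E$, such that
$$
\#\Sigma\le c\,\delta^{-3}a^{5/6}\#\Theta,\qquad\widehat{Sg}=0\ \text{ on }\Theta\setminus\Sigma,\qquad\|Sg-g\|\le\delta\|g\| .
$$
\end{lemma}

\begin{proof}
We first prove a weaker statement. In it, the last estimate is replaced by the following: $|Sg-g|\le4\|g\|$ everywhere, and $|Sg-g|\le\delta\|g\|$ off a set $E'$ independent of $g$ with $\mu^*(E')\le2^{-12}a$.

If $a>\delta/8$, take the identity and $\Sigma=\Theta$. Otherwise let $m=\lfloor\delta/(4a)\rfloor\ge2$ and $w(n)=(\sin(\pi n/m)/(\pi n/m))^2$, with $w(0)=1$. Poisson summation gives $\sum_nw(n)\e(nt)=m(1-m|t|)_+$ for $t\in\TT$. For $\beta\in\TT^q$, put
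$$
E_\beta=\{\x\in E:\x+n\beta\notin E\text{ for }1\le n\le m\},\qquad
S_\beta g(\x)=\sum_{n\in\ZZ}w(n)(g\one_{E_\beta})(\x+n\beta).
$$
The spectrum of $S_\beta g$ lies in $\{\k:|\k\cdot\beta|<1/m\}$. Also $|S_\beta g-g|\le\Delta_\beta\|g\|$, where
$$
\Delta_\beta(\x)=\one_{E\setminus E_\beta}(\x)+\sum_{n\ne0}w(n)\one_{E_\beta}(\x+n\beta).
$$
Any two integers $n$ with $\x+n\beta\in E_\beta$ differ by more than $m$. Hence $\Delta_\beta\le1+2(1+\sum_{l\ge1}(\pi l)^{-2})<4$. For fixed $\x$ and uniform $\beta$, we have $\EE\Delta_\beta(\x)\le2ma\le\delta/2$.

Choose $r=\lceil32\delta^{-2}\log(2^{14}/a)\rceil$ independent uniform points $\beta_i$. Let $S$ be the average of the $S_{\beta_i}$, and let $E'$ be the set where the average of the $\Delta_{\beta_i}$ exceeds $\delta$. Let $\Sigma$ consist of the $\k\in\Theta$ with $|\k\cdot\beta_i|<1/m$ for some $i$. Hoeffding's inequality and the union bound give, respectively,
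$$
\EE\mu^*(E')\le\exp(-r\delta^2/32)\le2^{-14}a,\qquad\EE\#\Sigma\le(2r/m)\#\Theta\le c\,\delta^{-3}a^{5/6}\#\Theta .
$$
For some outcome, neither quantity exceeds four times its bound. This proves the weaker statement.

Apply it successively for $t=0,1,\dots$, with parameters $a_t=2^{-12t}a$ and $\delta_t=8^{-t}\delta/2$, to the sets $E_0=E$ and $E_{t+1}=E_t'$. We obtain operators $S_t$ and sets $\Sigma_t$ with $\#\Sigma_t\le c\,2^{-t}\delta^{-3}a^{5/6}\#\Theta$. Put $\Sigma=\bigcup_t\Sigma_t$, $g_0=g$, and
$$
g_{t+1}=(g_t-S_tg_t)\one_{E_{t+1}},\qquad r_t=g_t-S_tg_t-g_{t+1}.
$$
Then $\|g_t\|\le4^t\|g\|$ and $\|r_t\|\le2^{-t-1}\delta\|g\|$. Thus $Sg=g-\sum_tr_t$ is linear in $g$ and satisfies $\|Sg-g\|\le\delta\|g\|$. Finally, $\|g_t\|_1\le4^ta_t\|g\|\to0$, so $Sg=\sum_tS_tg_t$ in $L^1$. Therefore $\widehat{Sg}$ vanishes on $\Theta\setminus\Sigma$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{shallow}}

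Partial colouring has been used to shorten sums of ridge functions by Matou\v sek \cite{matousek} and Siegel \cite{siegel}. The multiplicative update of the coefficients below is the one used for graphs by Reis and Rothvoss \cite{rr}.

\medskip\noindent\textbf{Proof of Theorem~\ref{main}.}
Part (b) follows from part (a) with $z_j=y_j-P(\x_j)$ and $G^\#=P+G$, since $|\z|_\infty\le\epsilon+\|f-P\|$. To prove (a), we may assume $|\z|_\infty=1$. We use the notation of Proposition~\ref{start}. Neurons with zero coefficient are always discarded. For a network \eqref{net} with weights in $\Gamma$, define $s_i$ by $\k_i\in\Gamma_{s_i}$, and put
$$
\omega_i=2^{s_i/16}|a_i|,\qquad W=\sum_i\omega_i .
$$

\emph{Step 1: a large interpolating network.}
For $\z'\in\RR^M$, let $T_J\z'(\x)=\operatorname{Re}\sum_\k\widehat{T\z'}(\k)\,\e_J(\k\cdot\x)$. This is a network with weights in $\Gamma$ and rational thresholds, and it is linear in $\z'$. By \eqref{riemann}, we can fix $J$ so that $\|T_J\z'-T\z'\|\le|\z'|_\infty/4$ for all $\z'$. The map $\z'\mapsto(T_J\z'(\x_j))_j$ is then within $1/2$ of the identity in the operator norm of $\ell^\infty$. It therefore takes some $\z'$ with $|\z'|_\infty\le2$ to $\z$. By Proposition~\ref{start}(a) and (b), the network $G_0=T_J\z'$ satisfies
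\begin{equation}\label{G0}
G_0(\x_j)=z_j\quad(1\le j\le M),\qquad\|G_0\|\le3,\qquad W\le c(\phi)\sqrt M .
\end{equation}

\emph{Step 2: deleting an eighth of the excess.}
Let $G$ have weights in $\Gamma$ and $n=M+D$ neurons, where $D\ge4$. Put $\lambda=q\log(2q)+\log(1+M/D)$. We claim that by changing only the coefficients, one can obtain a network $G'$ with at most $M+7D/8$ neurons, the same values on $\C$, the same $W$, and
\begin{equation}\label{step}
\|G'-G\|\le c(\phi)W\sqrt{n\lambda}/D .
\end{equation}

Let $I=\{i:\omega_i\le4W/D\}$. At most $D/4$ indices lie outside $I$. Let $H$ consist of the $\xi\in\RR^n$ such that
$$
\xi_i=0\quad(i\notin I),\qquad\sum_i\xi_i\omega_i=0,\qquad\sum_i\xi_ia_i\phi(\k_i\cdot\x_j-b_i)=0\quad(1\le j\le M).
$$
Then $\dim H\ge D-D/4-1\ge D/2$.

For $s\ge0$, $l\in\ZZ$ and $\x\in X_s$, consider the vector whose $i$-th entry is $a_i\e(\k_i\cdot\x-lb_i)$ if $i\in I$ and $s_i=s$, and is zero otherwise. Its squared length is at most $2^{-s/8}\sum_{i\in I}\omega_i^2\le2^{-s/8}\cdot4W^2/D$. To its real and imaginary parts we assign the number
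$$
t_{s,l}=c_1\big(\lambda+s+\log(2+|l|)\big).
$$
If the absolute constant $c_1$ is large enough, Proposition~\ref{start}(c) gives
$$
\sum_{s,l}2\,\#X_s\exp(-t_{s,l})\le2M(2q)^{(c-c_1)q}\,\frac DM\sum_{s\ge0}2^s\exp(-c_1s)\sum_{l\in\ZZ}(2+|l|)^{-c_1}\le\frac D{16}.
$$
Lemma~\ref{colour} thus applies with $d=D/2$. Let $\xi$ be the resulting vector, and let $G'$ have the coefficients $a_i(1+\xi_i)$. At least $D/8$ of them vanish. Since $\xi\in H$ and $1+\xi_i\ge0$, both $W$ and the values on $\C$ are unchanged.

It remains to prove \eqref{step}. The polynomial $g_{s,l}(\x)=\sum_{i:\,s_i=s}\xi_ia_i\e(\k_i\cdot\x-lb_i)$ has spectrum in $\Gamma_s$. By Proposition~\ref{start}(c) and \eqref{slab},
$$
\|g_{s,l}\|\le c\,2^{-s/16}\frac{W\sqrt{nt_{s,l}}}D\le c\,2^{-s/16}\sqrt{(1+s)\log(2+|l|)}\;\frac{W\sqrt{n\lambda}}D .
$$
Expanding $\phi$ in its Fourier series, we find
$$
G'(\x)-G(\x)=\sum_{l\in\ZZ}\hat\phi(l)\sum_{s\ge0}g_{s,l}(l\x).
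$$
Now \eqref{step} follows from \eqref{act}.

\emph{Step 3: iteration.}
Put $\psi(u)=u^{-1}\sqrt{1+u}\,\sqrt{q\log(2q)+\log(1+1/u)}$. Suppose first that $\gamma M\ge3$. Starting from $G_0$, repeat Step 2 as long as $D>\gamma M$, which ensures $D\ge4$. By \eqref{G0} and \eqref{step}, each repetition changes the network by at most $c(\phi)\psi(D/M)$. Listed from last to first, the values of $D/M$ that are used exceed $\gamma,\ (8/7)\gamma,\ (8/7)^2\gamma,\dots$. Since $\sqrt u\,\psi(u)$ is decreasing, the total change is at most
$$
c(\phi)\psi(\gamma)\sum_{i\ge0}(7/8)^{i/2}\le c(\phi)\psi(\gamma).
$$
The final network has at most $(1+\gamma)M$ neurons and norm at most $3+c(\phi)\psi(\gamma)$. It also satisfies $\sum|a_i|\le W\le c(\phi)\sqrt M$, as required.

If $\gamma M<3$, we use Carath\'eodory's argument instead. As long as there are more than $M$ neurons, some $\xi\ne0$ satisfies $\sum_i\xi_ia_i\phi(\k_i\cdot\x_j-b_i)=0$ for all $j$. Choose its sign so that $\sum\xi_i\omega_i\le0$. It then has a negative entry, and we scale it so that $\min_i\xi_i=-1$. Replacing $a_i$ by $a_i(1+\xi_i)$ removes a neuron, keeps the values on $\C$, and does not increase $W$. We arrive at a network with at most $M$ neurons and norm at most $\|\phi\|W\le c(\phi)\sqrt M$. This suffices, because $\sqrt M<3/\gamma\le c\,\psi(\gamma)$. \qed

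\noindent\textbf{Proof of Theorem~\ref{linear}.}
It is enough to treat $\delta$ smaller than an absolute constant and to obtain $\|\LL\|\le1+c\delta$. Let $N=\lceil q/(\delta\eta)\rceil$ and
$$
\Theta_s=\{\k\ne0:|\k|_\infty<N,\ |\k\cdot\alpha|\le\theta_{s+1}\},\qquad s\ge0 .
$$
For uniform $\alpha$ we have $\EE\#\Theta_s\le4\cdot2^s(2N)^q/h$. Using Markov's inequality and \eqref{hbd}, fix $\alpha\in\Omega$ such that
\begin{equation}\label{count}
\sum_{s\ge0}2^{-83s/80}\#\Theta_s\le c(2N)^q/h\le c(8q/\delta)^qM .
\end{equation}

\emph{Step 1: an extension that varies slowly along $\alpha$.}
Let $Q=\{\x:|\x|<\eta/2\}$. For $|\z|_\infty\le1$, put
$$
g(\x)=\sum_jz_j\sum_{|n|<m_j}w_j(n)\one_Q(\x-\x_j-n\alpha),\qquad
B(\x)=\sum_j\frac1{m_j}\sum_{|n|<m_j}\one_Q(\x-\x_j-n\alpha).
$$
The cubes involved are disjoint. Hence $\|g\|\le1$, and $g=z_j$ on $\x_j+Q$. From the definition of $w_j$, together with \eqref{heights} and \eqref{hbd},
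\begin{equation}\label{slow}
|g(\x)-g(\x-\alpha)|\le B(\x)+B(\x-\alpha),\qquad
\|B\|_{3/2}\le\Big(2\eta^q\sum_jm_j^{-1/2}\Big)^{2/3}\le\frac ch .
\end{equation}

Fix a smooth even $\chi:\RR\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes off $(-1,1)$. Let $V_s$ be the Fourier multiplier $\chi(|\k\cdot\alpha|/\theta_s)$ if $\theta_s\le1/2$, and the identity otherwise. In both cases $V_sg=\sum_nv_s(n)g(\cdot+n\alpha)$, where
$$
\sum_nv_s(n)=1,\qquad\sum_n|v_s(n)|\le c,\qquad\sum_n|n|\,|v_s(n)|\le c/\theta_s .
$$
Indeed, $v_s(n)=\theta_s\hat\chi(\theta_sn)$ in the first case. Every function in the range of $V_s$ has spectrum in $\{\k:|\k\cdot\alpha|\le\theta_s\}$.

For $s\ge1$, let $g_s=(V_s-V_{s-1})g$. Then $g=V_0g+\sum_{s\ge1}g_s$ is a finite sum, $V_{s+1}g_s=g_s$, and $\|g_s\|\le c$. Moreover,
$$
g_s=\sum_n(v_s(n)-v_{s-1}(n))\big(g(\cdot+n\alpha)-g\big).
$$
By \eqref{slow}, $|g(\cdot+n\alpha)-g|$ is bounded by a sum of $2|n|$ translates of $B$. Hence $|g_s|\le B_s$ for a function $B_s$ that \textbf{does not depend on $\z$} and satisfies $\|B_s\|_{3/2}\le c/(\theta_sh)=c\,2^{-s}$.

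\emph{Step 2: thinning the spectrum.}
Let $\delta_s=2^{-s/20}\delta$ and $Z_s=\{B_s>\delta_s\}$, so that $\mu^*(Z_s)\le c(2^s\delta_s)^{-3/2}$. Lemma~\ref{thin}, applied to $Z_s$, $\delta_s$ and $\Theta_s$, gives an operator $S_s$ and a set $\Sigma_s$ with
$$
\#\Sigma_s\le c\,\delta_s^{-3}(2^s\delta_s)^{-5/4}\#\Theta_s=c\,\delta^{-17/4}2^{-83s/80}\#\Theta_s .
$$
The function
$$
\tilde g=V_0g+\sum_{s\ge1}V_{s+1}S_s(g_s\one_{Z_s})
$$
depends linearly on $\z$. Since $|g_s|\le\delta_s$ off $Z_s$,
$$
\|\tilde g-g\|\le c\sum_{s\ge1}\|S_s(g_s\one_{Z_s})-g_s\|\le c\sum_{s\ge1}\delta_s\le c\delta .
$$
The part of the spectrum of $\tilde g$ with $|\k|_\infty<N$ lies in $\Lambda=\{0\}\cup\Theta_0\cup\bigcup_{s\ge1}\Sigma_s$. By \eqref{count}, $\#\Lambda\le c\,\delta^{-5}(8q/\delta)^qM$.

\emph{Step 3: interpolation.}
Put $\LL_0\z=N^qF_N*\tilde g\in\HH(\Lambda)$. The kernel $N^qF_N$ is a probability density. Its mass outside $Q$ is at most $2q\int_{\eta/2}^\infty(4Nt^2)^{-1}dt=q/(N\eta)\le\delta$. Therefore $\|\LL_0\z\|\le1+c\delta$ and $|\LL_0\z(\x_j)-z_j|\le c\delta$. For small $\delta$, the map $R:\z\mapsto(\LL_0\z(\x_j))_j$ has an inverse of norm at most $(1-c\delta)^{-1}$, and $\LL=\LL_0R^{-1}$ is the required operator. The estimate for $f-G^\#$ follows from the triangle inequality. \qed

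\noindent\textbf{Proof of Theorem~\ref{lower}.}
(a) Fix $K$ weights. The vector $(G(\x_j))_j$ is a locally Lipschitz function of the $2K$ real parameters $a_i,b_i$, so its range is a null set if $2K<M$. If the thresholds are fixed too, its range is a subspace of dimension at most $K$, which is a null set if $K<M$. There are only countably many choices of weights and of rational thresholds. Finally, on $\{0,1/2\}^q$ we have $\cos2\pi(\k\cdot\x-b)=\cos(2\pi b)\cos(2\pi\k\cdot\x)$, so in that case all thresholds may be taken to be zero.

(b) Let $K=\#\Lambda$, and note that $K\ge M$. Let $\mathsf E$ be the number of solutions of $\k_1+\k_2=\k_3+\k_4$ in $\Lambda$. Shao \cite[Theorem~1.1]{shao} proved that for a $K$-element subset of $\{0,\dots,n-1\}^q$, $n\ge2$, this number is at most $K^{3-c/\log n}$, with $c>0$ absolute. Thus $\mathsf E\le K^{3-\sigma}$, where $\sigma=c/\log(2N+1)$.

Let $\ell_1,\dots,\ell_M$ be the images under $\LL$ of the coordinate vectors. Since $\sum_j|\ell_j(\x)|\le\|\LL\|$ for all $\x$, some $\ell=\ell_j$ has $\|\ell\|_1\le\|\LL\|/M$. From $|\hat\ell(\k)|\le\|\ell\|_1$ we get $\|\ell\|_4^4\le\mathsf E\|\ell\|_1^4$. H\"older's inequality then gives $\|\ell\|_2\le\|\ell\|_1^{1/3}\|\ell\|_4^{2/3}\le\mathsf E^{1/6}\|\ell\|_1$. Consequently,
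$$
1=\ell(\x_j)\le\sqrt K\,\|\ell\|_2\le K^{1-\sigma/6}\|\LL\|/M\le K\|\LL\|M^{-1-\sigma/6},
$$
which is the assertion. \qed

\noindent\textbf{Proof of Corollary~\ref{reg}.}
Put $\tilde E=\epsilon+\|f\|_{W^*}/n$. Convolving $f$ with a product of Jackson kernels gives $T\in\HH_n^q$ with $\|f-T\|\le c(q)\|f\|_{W^*}/n$ and $\|T\|_{W^*}\le\|f\|_{W^*}$. Hence $R_n(P)\le R_n(T)\le c(q)\tilde E$. For any $\x$ and $j$,
$$
|f(\x)-P(\x)|\le\epsilon+R_n(P)+|\x-\x_j|\big(\|f\|_{W^*}+nR_n(P)\big)\le c(q)(1+n|\x-\x_j|)\tilde E .
$$
Finally, $\|G^\#-P\|\le A\,R_n(P)\le c(q)\tilde E$ by Theorem~\ref{main}(a). \qed

\subsection{Proof of the theorem in Section~\ref{deep}}

We follow the propagation of error argument in \cite{mp}. At each vertex $v$, apply Theorem~\ref{main}(b) to $f_v$ and $P_v$ on the $M_v$ distinct points $(\x_j)_v$. Prescribe the exact values of $f_v$ if $v\ne v^*$, and the values $y_j$ if $v=v^*$. The resulting networks $G_v$ satisfy $\|f_v-G_v\|\le(1+A_v)\|f_v-P_v\|$, with the additional term $A_{v^*}\epsilon$ at the sink.

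By induction along the graph, when the deep network is evaluated at $\x_j$, each vertex $v$ receives exactly $(\x_j)_v$. This proves \eqref{zero}. Next, let $\Delta_v$ be the largest difference, over $\x\in\TT^q$, between the outputs of $v$ in the evaluation of $f$ and in that of $G^\#$. The Lipschitz condition gives
$$
\Delta_v\le\|f_v-G_v\|+L\sum_{u\to v}\Delta_u ,
$$
where the sum is empty at a source. Iterating this inequality from the sink gives the stated estimate. \qed

\section{Conclusions and open problems}

The minimal separation of the data determines how large the weights of a bounded interpolating network must be, but not how many neurons it needs. For arbitrary nodes, slightly more than one neuron per sample turns any approximation into an interpolant of comparable uniform accuracy, up to the noise level. Choosing the hidden layer in advance and interpolating linearly is also possible with $O_q(M)$ neurons, at a cost that must be exponential in the dimension for weights of this size.

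We have not shown that the constant \eqref{Adef} is optimal. It remains open whether Theorem~\ref{main} holds with exactly $M$ neurons and a constant independent of $M$. It also remains open whether the dependence on $q$ can be removed for all nodes, as it can for those in Remark~\ref{generic}. Finally, we do not know whether a linear operator with bounded Lebesgue constant can always be found with only $(1+\gamma)M$ frequencies.

\end{document}
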